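# A short convergence proof of the inexact power-type method for the largest eigenvalue of nonnegative tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qi, Yang and Yang proved that an inexact power-type method, applied to vanishing positive perturbations of a nonnegative square tensor, converges to its spectral radius. We prove this theorem, including the termination of the inner loops, from the definitions alone. The proof consists of two termwise estimates and a passage to a convergent subsequence. It uses neither the Perron–Frobenius theorem nor the monotonicity or continuity of the spectral radius, and the perturbations and tolerances need only tend to zero. A variant gives the corresponding theorem for the largest singular value of a nonnegative rectangular tensor of total order at least three. An example shows that this restriction on the order is necessary.

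**MSC:** 15A18, 15A69, 65F15

**Keywords:** Nonnegative tensor; Spectral radius; Singular value; Power method; Convergence

## 1. Introduction

Consider a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$. For $x\in\mathbb C^n$, define the vectors $\mathcal Ax^{m-1}$ and $x^{[m-1]}$ by

$$
(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad (x^{[m-1]})_i=x_i^{m-1}.
$$

A number $\lambda\in\mathbb C$ is an eigenvalue of $\mathcal A$, with eigenvector $x\ne0$, when $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$. This notion goes back to Qi [11] and Lim [8].

For nonnegative tensors, Perron–Frobenius theorems were obtained by Chang, Pearson and Zhang [1] and by Yang and Yang [13]. Ng, Qi and Zhou [10] extended the power method of Collatz [6] to tensors. Its convergence was proved for primitive tensors in [2], and a linear rate for essentially positive tensors was found by Zhang and Qi [15] and by Yang, Yang and Li [14]. For a general nonnegative tensor the method can fail, and Zhang, Qi and Luo [16] and Zhou, Qi and Wu [17] applied it to positive perturbations instead. Chen, Qi, Yang and Yang [5] took a sequence of perturbations $\mathcal A_l\to\mathcal A$ and solved each perturbed problem only approximately. Their main theorem [5, Theorem 3.2, with Lemma 3.3] says that every inner loop is finite and that the computed values converge to the spectral radius $\rho(\mathcal A)$, for every nonnegative $\mathcal A$.

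The proof in [5] passes through the numbers $\rho(\mathcal A_l)$. It rests on:

1. convergence of the power method for primitive tensors;
2. Perron–Frobenius theory, which places $\rho(\mathcal A_l)$ between the computed values;
3. the limit theorem $\rho(\mathcal A_l)\to\rho(\mathcal A)$ of [13];
4. monotonicity of $\rho$, and convergence of sequences that decrease up to summable errors.

The last item can be avoided by squeezing. The other three remain, and they also underlie the related result [16, Theorem 5.1].

Our observation is that the eigenvalues of $\mathcal A_l$ are not needed at all. The stopping test makes every accumulation point of the computed vectors an eigenvector of $\mathcal A$, and the triangle inequality shows that its eigenvalue has maximal modulus. This replaces items 2–4. In place of item 1, we only have to know that the stopping test is eventually met, which follows by keeping one term of a nonnegative sum. The complete proof is Lemmas 3.1 and 3.2 and the few lines under Theorem 3.1. The only theorem it quotes is that of Bolzano and Weierstrass.

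The individual devices have earlier sources. The inequality in Lemma 3.1 is that of [14,15]. We prove it in full by the classical Markov–Doeblin argument for stochastic matrices (see [12]). The comparison in Lemma 3.2 is the usual Collatz–Wielandt argument (see [1,6]). Convergent subsequences of exact Perron vectors are used by Yang and Yang [13], by Friedland and Gaubert [7, Theorem 3] and, for matrices, by Meyer [9]. The simplification comes from applying that step to the computed vectors, so that no existence theorem has to precede it.

Section 2 contains the definitions. Section 3.1 proves the main theorem and then derives an iteration count under an additional perturbation assumption. Section 3.2 treats rectangular tensors of total order at least three.

Throughout, inequalities between vectors or tensors are entrywise, and $x^{[\alpha]}$ is the entrywise power. We write $\mathcal E$ for the all-ones tensor of the appropriate size and $\|\cdot\|$ for any fixed norm.

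## 2. Preliminaries

**Definition 2.1.** The spectral radius $\rho(\mathcal A)$ is the largest modulus of a complex eigenvalue of $\mathcal A$.

We do not assume that this maximum exists. For $\mathcal A\ge0$, its existence will come out of the proof.

**Definition 2.2.** For $\mathcal B\ge0$ and $x>0$, the $i$th *ratio* of $\mathcal B$ at $x$ is $(\mathcal Bx^{m-1})_i/x_i^{m-1}$. The smallest and largest ratios are denoted by $\underline\lambda(\mathcal B,x)$ and $\overline\lambda(\mathcal B,x)$. Their difference is the *gap* $g(\mathcal B,x)\ge0$.

The ratios are unchanged when $x$ is multiplied by a positive number, and by definition

$$
\underline\lambda(\mathcal B,x)\,x^{[m-1]}\le \mathcal Bx^{m-1}\le\overline\lambda(\mathcal B,x)\,x^{[m-1]}. \tag{2.1}
$$

**Definition 2.3.** A *power step* for $\mathcal B$ replaces $x$ by

$$
x'=(\mathcal Bx^{m-1})^{[\frac1{m-1}]}\Big/\big\|(\mathcal Bx^{m-1})^{[\frac1{m-1}]}\big\|.
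$$

We also put

$$
\beta(\mathcal B)=\min_{i,j}b_{ij\cdots j},\qquad R(\mathcal B)=\max_i\sum_{i_2,\ldots,i_m}b_{ii_2\cdots i_m}.
$$

## 3. The inexact power-type algorithm and its convergence

### 3.1. Square tensors

Let $\mathcal A\ge0$. Algorithm 3.2 of [5] is the special case of the following scheme in which $\tau_l=\theta^l$, $0<\theta<1$, and $\sum_l\epsilon_l<\infty$.

**Algorithm 3.1.**

*Step 1.* Choose positive sequences $\tau_l\to0$ and $\epsilon_l\to0$ and a vector $x^{(0)}>0$. Set $l=1$.

*Step 2.* Put $\mathcal A_l=\mathcal A+\tau_l\mathcal E$. Starting from $x^{(l-1)}$, perform power steps for $\mathcal A_l$, at least one, until the gap is less than $\epsilon_l$. Call the resulting vector $x^{(l)}$, and record

$$
\underline\lambda^l=\underline\lambda(\mathcal A_l,x^{(l)}),\qquad \overline\lambda^l=\overline\lambda(\mathcal A_l,x^{(l)}). \tag{3.1}
$$

*Step 3.* Increase $l$ by one and return to Step 2.

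The first lemma deals with the inner loop.

**Lemma 3.1.** *(Cf. [14,15].) Let $\mathcal B\ge0$ satisfy $\beta=\beta(\mathcal B)>0$, and let $R=R(\mathcal B)$. A power step takes any $x>0$ to a vector $x'>0$ with*

$$
g(\mathcal B,x')\le(1-\beta/R)\,g(\mathcal B,x).
$$

**Proof.** Let $\underline\lambda,\overline\lambda$ be the extreme ratios at $x$. Scale $x$ so that its largest component is $x_j=1$, and put $y=\mathcal Bx^{m-1}$. Then $\beta\le y_i\le R$ for all $i$, and $\underline\lambda\le y_j\le\overline\lambda$.

Since scaling does not affect ratios, we may take $x'=y^{[1/(m-1)]}>0$. By (2.1), $\underline\lambda^{1/(m-1)}x\le x'\le\overline\lambda^{1/(m-1)}x$. Hence every term is nonnegative in the two sums

$$
\begin{aligned}
(\mathcal B(x')^{m-1})_i-\underline\lambda y_i&=\sum_{i_2,\ldots,i_m} b_{ii_2\cdots i_m}\big(x'_{i_2}\cdots x'_{i_m}-\underline\lambda\,x_{i_2}\cdots x_{i_m}\big),\\
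\overline\lambda y_i-(\mathcal B(x')^{m-1})_i&=\sum_{i_2,\ldots,i_m} b_{ii_2\cdots i_m}\big(\overline\lambda\,x_{i_2}\cdots x_{i_m}-x'_{i_2}\cdots x'_{i_m}\big).
\end{aligned}
$$

Keep only the term $i_2=\cdots=i_m=j$ in each, and divide by $y_i=(x_i')^{m-1}\le R$. This gives

$$
\underline\lambda+\frac\beta R(y_j-\underline\lambda)\;\le\;\frac{(\mathcal B(x')^{m-1})_i}{(x_i')^{m-1}}\;\le\;\overline\lambda-\frac\beta R(\overline\lambda-y_j). \tag{3.2}
$$

The two bounds do not depend on $i$, and they differ by $(1-\beta/R)(\overline\lambda-\underline\lambda)$. □

The second lemma identifies the limit. It does not depend on how the vectors were produced.

**Lemma 3.2.** *Let $\mathcal A_l\ge\mathcal A\ge0$ and $\mathcal A_l\to\mathcal A$. Let $x^{(l)}>0$ be unit vectors with $g(\mathcal A_l,x^{(l)})\to0$. Then both sequences in (3.1) converge to $\rho(\mathcal A)$, and every accumulation point of $\{x^{(l)}\}$ is an eigenvector of $\mathcal A$ for the eigenvalue $\rho(\mathcal A)$.*

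**Proof.** Take any subsequence along which $x^{(l)}$ converges, say to $x$. Then $x\ge0$ and $\|x\|=1$, so $x_j>0$ for some $j$. Along this subsequence, the $j$th ratio of $\mathcal A_l$ at $x^{(l)}$ tends to $\mu=(\mathcal Ax^{m-1})_j/x_j^{m-1}\ge0$. Since the gap tends to zero, $\underline\lambda^l$ and $\overline\lambda^l$ also tend to $\mu$. Passing to the limit in (2.1) gives

$$
\mathcal Ax^{m-1}=\mu x^{[m-1]}.
$$

Now let $(\lambda,z)$ be any complex eigenpair of $\mathcal A$. For a given $l$, scale $z$ so that $\max_i|z_i|/x_i^{(l)}=1$, and let $i$ attain the maximum. By the triangle inequality and $0\le\mathcal A\le\mathcal A_l$,

$$
|\lambda|=\frac{|(\mathcal Az^{m-1})_i|}{|z_i|^{m-1}}\le\frac{(\mathcal A_l(x^{(l)})^{m-1})_i}{(x_i^{(l)})^{m-1}}\le\overline\lambda^l. \tag{3.3}
$$

Thus $|\lambda|\le\mu$, and so $\mu=\rho(\mathcal A)$. Every subsequence of $\{x^{(l)}\}$ has a convergent subsequence, so the whole sequences $\underline\lambda^l$ and $\overline\lambda^l$ converge to $\rho(\mathcal A)$. □

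**Theorem 3.1.** *Let $\mathcal A$ be any nonnegative tensor of order $m\ge2$ and dimension $n$. Every inner loop of Algorithm 3.1 is finite, and*

$$
\lim_{l\to\infty}\underline\lambda^l=\lim_{l\to\infty}\overline\lambda^l=\rho(\mathcal A).
$$

*Moreover, every accumulation point of $\{x^{(l)}\}$ is a nonnegative eigenvector for $\rho(\mathcal A)$.*

**Proof.** We have $\beta(\mathcal A_l)\ge\tau_l>0$. By Lemma 3.1, the iterates in loop $l$ stay positive and their gaps tend to zero, so the loop ends. Its output is a positive unit vector with $g(\mathcal A_l,x^{(l)})<\epsilon_l$. Lemma 3.2 now applies. □

This completes the proof of the main theorem. It also reproves, without having used it, the result of [13] that $\rho(\mathcal A)$ is an eigenvalue with a nonnegative eigenvector.

The same two lemmas give an iteration count under Assumption 3.1 of [5], which is the hypothesis on $\rho(\mathcal A_l)$ below.

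**Corollary 3.1.** *Take $\tau_l=\theta^l$ and $\epsilon_l=c\theta^l$, where $0<\theta<1$ and $c>0$. Assume that $|\rho(\mathcal A_l)-\rho(\mathcal A)|\le C\tau_l$ for all $l$. Then, as $\epsilon\to0$, Algorithm 3.1 achieves $0\le\overline\lambda^l-\rho(\mathcal A)\le\epsilon$ within $O(\epsilon^{-1}\ln(1/\epsilon))$ power steps. If $\beta(\mathcal A)>0$, then $O(\ln(1/\epsilon))$ steps suffice. The implied constants depend on $\mathcal A,c,C,\theta$ and $x^{(0)}$.*

**Proof.** If loop $l$ were continued indefinitely, its smallest ratios would be nondecreasing by (3.2). They would tend to $\rho(\mathcal A_l)$, by Lemma 3.1 and by Lemma 3.2 applied to a constant sequence of tensors. Hence $\underline\lambda^l\le\rho(\mathcal A_l)$. Together with (3.3), this gives

$$
0\le\overline\lambda^l-\rho(\mathcal A)\le(c+C)\theta^l.
$$

It therefore suffices to run $L=\lceil\ln(\epsilon/(c+C))/\ln\theta\rceil$ loops.

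The largest ratio increases neither in a power step, by (3.2), nor when $\mathcal A_l$ is replaced by $\mathcal A_{l+1}\le\mathcal A_l$. So every loop starts with gap at most $\overline\lambda(\mathcal A_1,x^{(0)})$. Since $\beta(\mathcal A_l)/R(\mathcal A_l)\ge\theta^l/R(\mathcal A_1)$, loop $l$ takes $O(l\theta^{-l})$ steps by Lemma 3.1. The total is $O(L\theta^{-L})$, which is the first bound.

If $\beta(\mathcal A)>0$, then $\beta(\mathcal A_l)/R(\mathcal A_l)\ge\kappa:=\beta(\mathcal A)/R(\mathcal A_1)>0$. The inequalities $\beta\le y_i\le R$ in the proof of Lemma 3.1 show that $(x_j^{(l)}/x_i^{(l)})^{m-1}\le1/\kappa$ for all $i,j$ and all $l\ge1$. Replacing $\mathcal A_l$ by $\mathcal A_{l+1}$ thus lowers each ratio at $x^{(l)}$ by at most $n^{m-1}\theta^l/\kappa$. Loop $l+1$ starts with gap $O(\theta^l)$ and takes $O(1)$ steps, so the total is $O(L)$. □

**Remark.** For $\mathcal A\ne0$, these are the orders in $\epsilon$ given by [5, Theorem 3.3]. We do not claim the explicit bound stated there, which cannot hold in general. Take

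$$
\mathcal A=t\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad x^{(0)}=(1,2)^T,\qquad \theta=\tfrac12,\qquad c=C=2,\qquad\epsilon=1.
$$

That bound stays bounded as $t\to\infty$. However, the iterate after any fixed number of steps tends to a vector with $x_2>x_1>0$. Its largest ratio therefore exceeds $\rho(\mathcal A)=3t$ by an amount of order $t$.

### 3.2. Rectangular tensors

Now let $\mathcal A=(a_{i_1\cdots i_pj_1\cdots j_q})\ge0$, where $p,q\ge1$, the indices $i_k$ run from $1$ to $n_1$, and the indices $j_k$ run from $1$ to $n_2$. Put $m=p+q$. The vector $\mathcal Ax^{p-1}y^q$ is obtained by contracting $i_2,\ldots,i_p$ with $x$ and $j_1,\ldots,j_q$ with $y$. The vector $\mathcal Ax^py^{q-1}$ is defined likewise, with $j_1$ as the free index. Following [3], $\sigma\in\mathbb C$ is a singular value if

$$
\mathcal Ax^{p-1}y^q=\sigma x^{[m-1]},\qquad\mathcal Ax^py^{q-1}=\sigma y^{[m-1]} \tag{3.4}
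$$

for some complex vectors $x\ne0$ and $y\ne0$. Let $r\rho(\mathcal A)$ be the largest modulus of a singular value, understood as $0$ if there is no nonzero singular value.

We use the lifting of [5, Section 5.1], which builds on [4]. It is the square tensor $\widehat{\mathcal A}$ of order $m$ and dimension $n_1+n_2$ with

$$
\hat a_{i_1,\ldots,i_p,\,n_1+j_1,\ldots,n_1+j_q}=\hat a_{n_1+j_1,\ldots,n_1+j_q,\,i_1,\ldots,i_p}=a_{i_1\cdots i_pj_1\cdots j_q}
$$

and all other entries zero. For $z=(x,y)$ it satisfies

$$
\widehat{\mathcal A}z^{m-1}=(\mathcal Ax^{p-1}y^q,\ \mathcal Ax^py^{q-1}).
$$

In this notation, Algorithm 3.4 of [5] is a special case of the following.

**Algorithm 3.2.** Run Algorithm 3.1 in dimension $n_1+n_2$, taking as $\mathcal A_l$ the lifting of the positive rectangular tensor $\mathcal A+\tau_l\mathcal E$.

Lemma 3.2 applies unchanged. Because a lifting has zero blocks, Lemma 3.1 needs a small modification.

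**Lemma 3.3.** *Let $\mathcal B$ be a positive rectangular tensor with $p+q\ge3$. Under repeated power steps for $\widehat{\mathcal B}$ from any positive vector, the iterates stay positive and the gap tends to zero.*

**Proof.** By symmetry, assume $p\ge2$. Let $\kappa>0$ be the smallest entry of $\mathcal B$ divided by $R(\widehat{\mathcal B})$. For $z=(x,y)>0$, put $z'=(\widehat{\mathcal B}z^{m-1})^{[1/(m-1)]}>0$. Write the extreme ratios at $z$ as $s^{m-1}$ and $t^{m-1}$ with $0<s\le t$, so that $sz\le z'\le tz$. Let $x_j$ and $y_k$ be largest components of $x$ and $y$, and put $u=z_j'/z_j\in[s,t]$.

Replacing $z$ by $z'$ multiplies each nonzero term of $(\widehat{\mathcal B}z^{m-1})_i$ by a factor in $[s^{m-1},t^{m-1}]$. The $i$th ratio at $z'$ is the average of these factors, with weights proportional to the terms. The largest monomial occurring in this sum is $x_j^{p-1}y_k^q$ if $i\le n_1$, and $x_j^py_k^{q-1}$ otherwise. Its term therefore has weight at least $\kappa$. Since it contains $x_j$, its factor lies in $[us^{m-2},ut^{m-2}]$. Hence all ratios at $z'$ lie in

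$$
\big[\,s^{m-1}+\kappa s^{m-2}(u-s),\ \ t^{m-1}-\kappa t^{m-2}(t-u)\,\big].
$$

So $s$ does not decrease, $t$ does not increase, and each step lowers the gap by at least $\kappa s^{m-2}(t-s)$. These decrements have a finite sum. It follows that $t-s\to0$, and hence $t^{m-1}-s^{m-1}\to0$. □

**Theorem 3.2.** *Let $\mathcal A$ be a nonnegative rectangular tensor with $p+q\ge3$. Every inner loop of Algorithm 3.2 is finite, and both $\underline\lambda^l$ and $\overline\lambda^l$ converge to $r\rho(\mathcal A)$.*

**Proof.** The loops are finite by Lemma 3.3, and both sequences tend to $\rho(\widehat{\mathcal A})$ by Lemma 3.2. If (3.4) holds with $\sigma\ne0$, then $x=0$ forces $y=0$, and conversely. The nonzero eigenvalues of $\widehat{\mathcal A}$ are therefore exactly the nonzero singular values of $\mathcal A$, so $\rho(\widehat{\mathcal A})=r\rho(\mathcal A)$. □

The condition $p+q\ge3$ is not stated in [5, Lemma 3.6 and Theorem 3.4], but it cannot be omitted.

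**Example 3.1.** Let $p=q=1$, and let $\mathcal A+\tau_1\mathcal E$ be the $2\times2$ all-ones matrix. Starting from $(1,1,2,2)$, the iterates alternate, up to scale, between $(2,2,1,1)$ and $(1,1,2,2)$. The extreme ratios are always $1$ and $4$, so the first loop never ends if $\epsilon_1\le3$.
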